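# Critical Projection Radii for a Class of Continuous-Time Linear–Quadratic Reinforcement Learning Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model-free policy gradient algorithm of Huang, Jia and Zhou for linear–quadratic (LQ) control with a scalar state and state- and control-dependent volatility. Its guarantees were proved with the $n$-th iterate projected onto a ball of radius $(\log\log n)^{1/6}$. We ask how fast this radius may grow, and find two different thresholds. For expected regret the critical radius is $\kappa_*\log n$, with an explicit constant $\kappa_*$. Below it, the regret over $N$ episodes is $c_*N^{3/4}+O(\sqrt N)$. Above it, the expected regret of a single episode grows faster than every power of $n$, although the iterates still converge almost surely and in mean square. Convergence survives up to polynomial radii. With one or two controls the critical exponent is exactly $5/16$. Beyond this exponent, and in particular without projection, the algorithm diverges with positive probability.

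## 1. Introduction

Linear–quadratic control is the standard test case for reinforcement learning (RL) in continuous time and space, because a learned policy can be compared with an explicit optimum. When the volatility depends on the state and the control, as in portfolio selection, a wrong feedback gain is very expensive: its cost is exponential in the square of the error.

Wang, Zariphopoulou and Zhou (2020) formulated exploration for controlled diffusions, and Jia and Zhou (2022) developed policy gradient methods in that framework. For LQ problems, Giegrich, Reisinger and Zhang (2024) prove convergence with exact gradients. Basei et al. (2022) and Szpruch, Treetanthiploet and Zhang (2024) bound the regret of model-based methods under constant volatility. Huang, Jia and Zhou (2025), henceforth HJZ, treat sampled gradients and controlled volatility. They obtain mean-squared error $n^{-1/2}$ and regret $N^{3/4}$, both up to logarithmic factors. Huang and Zhou (2026) reach the same regret with data-driven exploration.

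The last two papers project the gain onto expanding sets. In HJZ the radius is $1\vee(\log\log n)^{1/6}$. Their numerical example has optimal gain $-2$, which this ball first contains after $\exp(e^{64})$ episodes. They note that the growth is too slow in practice and use a tuned interval instead. It is then natural to ask: *is the projection a device of the proof or a need of the algorithm, and how fast may its radius grow?*

Expanding projections are analyzed by Andradóttir (1995) and Andrieu and Vihola (2014). Such analyses require the step sizes to dominate the worst noise on the current set. Here the resulting variance condition already fails at radii of order $\sqrt{\log n}$ (Remark 4.4). Han and Yang (2026) show that the noise-to-signal ratio of REINFORCE can blow up and that one step can then leave any fixed ball. Neither line of work locates a critical radius.

Two ideas below come from elsewhere. A heavy-tailed recursion typically leaves a stable point by one large jump; see Nagaev (1979), Imkeller and Pavlyukevich (2006), and Wang, Oh and Rhee (2022). Rare excursions can also destroy the moments of a pathwise convergent scheme, as Hutzenthaler, Jentzen and Kloeden (2011) show for Euler's method.

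**Main Contributions.** We analyze the time-discretized algorithm of HJZ with their schedules, changing only the radius $R_n$.

1. We prove convergence for polynomially growing radii, with mean-squared error $O(n^{-1/2})$ and an exact lognormal exponent for the error probability. We prove divergence with positive probability when $R_n\ge c_0n^{5/16}$. With one or two controls, the two exponents match.
2. We identify the critical radius $\kappa_*\log n$ for expected regret in every control dimension, and give the asymptotics on both sides. At the radius of HJZ, this removes the logarithmic factors and shows that $N^{3/4}$ is the exact order.
3. We show that a radius sequence gives sublinear expected regret for all models if and only if $R_n=o(\log n)$.

The main new step concerns large gains, where the gradient noise overwhelms its mean. We prove that the noise itself throws the iterate into a small neighborhood of the optimum often enough to ensure convergence.

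Section 2 sets up the problem and Section 3 recalls the algorithm. Section 4 contains the main results and Section 5 concludes. The supporting lemmas are proved in the appendix.

## 2. Problem Formulation and Preliminaries

### 2.1 Classical Stochastic LQ Control

The state $x(t)\in\mathbb R$ and the control $u(t)\in\mathbb R^l$ satisfy
$$dx=(Ax+B^\top u)\,dt+\sum_{j=1}^m(C_jx+D_j^\top u)\,dW^{(j)},\qquad x(0)=x_0\neq0. \tag{2.1}$$
The objective is to maximize $-\frac12\mathbb E\big[\int_0^TQx(t)^2dt+Hx(T)^2\big]$, where $Q,H\ge0$ and $Q+H>0$.

Assume that $M=\sum_jD_jD_j^\top$ is positive definite. Write $|\phi|_M^2=\phi^\top M\phi$, and let $\|M\|$ be the largest eigenvalue of $M$. For a gain $\phi\in\mathbb R^l$ put
$$\mu(\phi)=A+B^\top\phi,\qquad \sigma(\phi)^2=\sum_j(C_j+D_j^\top\phi)^2,\qquad \nu(\phi)=2\mu(\phi)+\sigma(\phi)^2 .$$
The optimal control is $u=\phi^*x$ with $\phi^*=-M^{-1}(B+\sum_jC_jD_j)$ (Yong and Zhou, 1999, Chapter 6). With $\nu_*=\nu(\phi^*)$, we have $\nu(\phi)=\nu_*+|\phi-\phi^*|_M^2$.

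Throughout we assume $\sigma_*:=\sigma(\phi^*)>0$. This holds whenever $B\ne0$, since $\sigma_*^2\ge B^\top M^{-1}B$. We write $\mathcal B_\delta=\{\phi:|\phi-\phi^*|_M\le\delta\}$.

### 2.2 Gaussian Policies and Regret

Under the policy $\mathcal N(\phi x,\varepsilon^2I_l)$, the exploratory state satisfies $\frac{d}{dt}\mathbb Ex^2=\nu(\phi)\mathbb Ex^2+\varepsilon^2\operatorname{tr}M$ (HJZ, Lemma B.1). The value of this policy is therefore $-f(\nu(\phi))-\varepsilon^2\operatorname{tr}(M)\,g(\nu(\phi))$, where
$$f(\nu)=\frac{x_0^2}{2}\Big(He^{\nu T}+Q\int_0^Te^{\nu t}dt\Big),\qquad g(\nu)=\frac12\int_0^T\big(H+Q(T-t)\big)e^{\nu t}dt .$$
Both functions are smooth, positive and strictly increasing, and $\log f(\nu)\sim\log g(\nu)\sim\nu T$ as $\nu\to\infty$. As in HJZ, the regret of episode $n$ is
$$r_n=f(\nu(\phi_n))-f(\nu_*)+\varepsilon_n^2\operatorname{tr}(M)\,g(\nu(\phi_n))\ \ge 0. \tag{2.2}$$

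The letter $c$ denotes positive constants, large or small, that do not depend on $n$ or on the current iterate. Its value may differ at each occurrence.

## 3. The Continuous-Time RL Algorithm

This section restates Algorithm 3.1 of HJZ with a general radius.

### 3.1 Parameterization and Schedules

For fixed $\alpha,\beta>0$, the learning rate, exploration variance and time step are
$$a_n=\Big(\frac{\alpha}{n+\beta}\Big)^{3/4},\qquad \varepsilon_n^2=1\wedge\Big(\frac{\alpha}{n+\beta}\Big)^{1/4},\qquad h_n=T(n+1)^{-5/8}.$$
The critic is $J_n(t,x)=-\frac12k_{1,n}(t)x^2+k_{3,n}(t)$. Here $k_{1,n}>0$, and $k_{1,n}$, $1/k_{1,n}$, $|k_{1,n}'|$, $|k_{3,n}'|$ are bounded by a fixed constant.

Let $\mathcal G_n$ be the history before episode $n$. It determines $\phi_n$ and $J_n$. The critic may be frozen or updated by any rule that respects these bounds. The initial gain $\phi_1$ and the temperature $\gamma$ are fixed. Within an episode we drop the index $n$.

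### 3.2 Discretization

Let $K=\lfloor T/h\rfloor$, $t_k=kh$ and $x_k=x(t_k)$. The action $u_k=\phi x_k+\varepsilon\zeta_k$ is held on $[t_k,t_{k+1})$, where the $\zeta_k\sim\mathcal N(0,I_l)$ are independent. By linearity of (2.1),
$$x_{k+1}=G_kx_k+\varepsilon V_k^\top\zeta_k,\qquad G_k=\Gamma_k+V_k^\top\phi . \tag{3.1}$$
The vectors $U_k=(\Gamma_k-1,V_k)\in\mathbb R^{1+l}$ are independent of the $\zeta_k$. They are i.i.d. copies of $U(h)$, where
$$dU=(AU+\bar B)\,dt+\sum_j(C_jU+\bar D_j)\,dW^{(j)},\qquad U(0)=0, \tag{3.2}$$
with $\bar B=(A,B)$ and $\bar D_j=(C_j,D_j)$.

### 3.3 Policy Iteration and Projection

Let $R_n\uparrow\infty$ be deterministic, with the value $\infty$ allowed. Let $\Pi_R$ be the projection onto $\{|\phi|\le R\}$. The score of the policy is $\zeta_kx_k/\varepsilon$, so the update is
$$\phi_{n+1}=\Pi_{R_{n+1}}(\phi_n+\Delta_n),\qquad \Delta_n=\rho_nZ_n,\qquad \rho_n=a_n/\varepsilon_n\asymp n^{-5/8}, \tag{3.3}$$
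where
$$Z=\sum_{k<K}\zeta_kx_k\Big[J(t_{k+1},x_{k+1})-J(t_k,x_k)-\tfrac12Qx_k^2h+\tfrac{\gamma l}{2}\log(2\pi e\varepsilon^2)\,h\Big].$$

The bracket equals $-\frac12w_k(x_{k+1}^2-x_k^2)+h(q_kx_k^2+q_k')$. Its coefficients are $\mathcal G_n$-measurable, with $w_k=k_1(t_{k+1})\asymp1$, $q_k=O(1)$ and $q_k'=O(\log n)$. Put $s_k=-\frac12w_k(G_k^2-1)+hq_k$. Then (3.1) gives
$$Z=\sum_{k<K}\xi_k,\qquad \xi_k=\zeta_k\Big[s_kx_k^3+hq_k'x_k-\varepsilon w_kG_kx_k^2\,V_k^\top\zeta_k-\tfrac12\varepsilon^2w_kx_k(V_k^\top\zeta_k)^2\Big]. \tag{3.4}$$

The projection is radial, and $t\mapsto|t\psi-\phi^*|_M$ is nondecreasing for $t>0$ once $|t\psi|_M\ge|\phi^*|_M$. Hence for all large $n$,
$$|\phi_{n+1}-\phi^*|_M\le|\phi_n+\Delta_n-\phi^*|_M. \tag{3.5}$$

## 4. Regret Analysis

### 4.1 Convergence of $\phi_n$

Define
$$\omega_l=\min\Big\{\frac5{16},\frac{19}{24l+8}\Big\},\qquad \Lambda=\frac{(5/24)^2}{2\sigma_*^2T}.$$
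Note that $\omega_1=\omega_2=5/16$.

**Theorem 4.1.**

(a) *Suppose $\limsup_n\log R_n/\log n<\omega_l$. Then $\phi_n\to\phi^*$ almost surely, $\mathbb E|\phi_n-\phi^*|^2=O(n^{-1/2})$, and for every $\delta>0$,*
$$\mathbb P(|\phi_n-\phi^*|>\delta)=\exp\{-(\Lambda+o(1))\log^2n\}. \tag{4.1}$$

(b) *There is a constant $c_0$, depending on the model, such that if $R_n\ge c_0n^{5/16}$ for all large $n$, then $\mathbb P(|\phi_n|\to\infty)>0$.*

*Proof.* (a) Fix $\Lambda'\in(0,\Lambda)$ and a small $\delta$, and let $n'=\lfloor n/2\rfloor$. By Lemma A.4, the iterates visit $\mathcal B_\delta$ during $[n',2n']$, except with probability at most $e^{-n^c}$. By Lemma A.3, after the first such visit they stay in $\mathcal B_{2\delta}$ forever, except with probability at most $e^{-\Lambda'\log^2n'}$. Since $\Lambda'$ and the small $\delta$ are arbitrary, for every $\delta>0$,
$$\mathbb P\Big(\sup_{i\ge n}|\phi_i-\phi^*|>\delta\Big)\le\exp\{-(\Lambda-o(1))\log^2n\}. \tag{4.2}$$
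This proves almost sure convergence and the upper bound in (4.1).

Let $e_n=\mathbb E|\phi_n-\phi^*|_M^2$. On $\{\phi_n\in\mathcal B_1\}$ we apply (3.5) and Lemma A.1 with $p=2$. On the complement we use (4.2) and $|\phi_{n+1}|\le R_{n+1}$. For large $n$ this yields
$$e_{n+1}\le(1-ca_n)e_n+O(a_nh_n+\rho_n^2+n^{-2})\le(1-cn^{-3/4})e_n+O(n^{-5/4}).$$
Since $n^{-1/2}-(n+1)^{-1/2}=o(n^{-5/4})$, induction gives $e_n=O(n^{-1/2})$.

For the lower bound we record a more general fact. Suppose $\phi_n\to\phi^*$ in probability, possibly along a subsequence. Let $\psi_n$ be deterministic, with $|\psi_n|\le n^\omega$ for some $\omega<5/16$. Then along that subsequence
$$\mathbb P(|\phi_n+\Delta_n-\psi_n|\le\delta)\ge\exp\{-\Lambda\log^2n-o(\log^2n+|\psi_n|^2)\}. \tag{4.3}$$
To see this, condition on $\mathcal G_n$ and apply Lemma A.2 on an event of probability tending to one on which $\phi_n-\phi^*=o(1)$. Take $R=2+|\phi^*|+|\psi_n|$. In that lemma we then have $v=\sigma_*^2T+o(1)$ and $\chi=\frac5{24}\log n+\frac13\log R$. Since $\log R=o(\log n+|\psi_n|)$, (4.3) follows.

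Taking a fixed $\psi$ at distance $3\delta$ from $\phi^*$ completes the proof of (4.1).

(b) Take $c_0$ from Lemma A.5 and let $E_n=\{|\phi_n|\ge c_0n^{5/16}\}$. For large $n$, that lemma gives $\mathbb P(E_{n+1}\mid\mathcal G_n)\ge1-n^{-2}$ on $E_n$. Its second assertion gives $\mathbb P(E_{n_0})>0$ for every large $n_0$. Hence $\mathbb P(\bigcap_{n\ge n_0}E_n)>0$. ∎

### 4.2 Regret Bound

Define
$$\kappa_*=\frac{5}{24\,\sigma_*T\sqrt{2\|M\|}},\qquad c_*=\frac43\,\alpha^{1/4}\operatorname{tr}(M)\,g(\nu_*).$$
Thus $\Lambda=T\|M\|\kappa_*^2$.

**Theorem 4.2.** *Under the assumption of Theorem 4.1(a), the following hold.*

(a) *Almost surely, $\sum_{n\le N}r_n\sim c_*N^{3/4}$.*

(b) *If $\limsup_nR_n/\log n<\kappa_*$, then $\sum_{n\le N}\mathbb Er_n=c_*N^{3/4}+O(\sqrt N)$.*

(c) *If $\liminf_nR_n/\log n>\kappa_*$, then*
$$\log\mathbb Er_n\sim T\|M\|\,(R_n^2-\kappa_*^2\log^2n).$$
*In particular, $\mathbb Er_n$ grows faster than every power of $n$.*

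*Proof.* On $\{\phi_n\in\mathcal B_1\}$, (2.2) gives
$$r_n=\varepsilon_n^2\operatorname{tr}(M)g(\nu_*)+O(|\phi_n-\phi^*|^2). \tag{4.4}$$
The first terms on the right sum to $c_*N^{3/4}+O(1)$. By Theorem 4.1, almost surely $\phi_n\in\mathcal B_1$ eventually and $\sum_nn^{-3/4}|\phi_n-\phi^*|^2<\infty$. Kronecker's lemma proves (a).

Next let $\bar r_n=\mathbb E[r_n;\,\phi_n\notin\mathcal B_1]$. By (4.4) and Theorem 4.1,
$$\mathbb Er_n=\varepsilon_n^2\operatorname{tr}(M)g(\nu_*)+O(n^{-1/2})+\bar r_n. \tag{4.5}$$
We claim that
$$\log\bar r_n=T\|M\|R_n^2-\Lambda\log^2n+o(R_n^2+\log^2n). \tag{4.6}$$

Since $|\phi_n|\le R_n$, we have $\log r_n\le(1+o(1))T\|M\|R_n^2$. Together with (4.2), this gives the upper bound in (4.6).

For the lower bound, let $\mathbf e$ be a unit eigenvector of $M$ for the eigenvalue $\|M\|$. Apply (4.3) in episode $n-1$ with $\delta=1$ and target $(R_n-1)\mathbf e$. On the event in (4.3) the projection is inactive, $\phi_n\notin\mathcal B_1$, and $\log r_n=(1+o(1))T\|M\|R_n^2$. This proves (4.6).

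In case (b), (4.6) shows that $\sum_n\bar r_n<\infty$, and we sum (4.5). In case (c), $R_n^2-\kappa_*^2\log^2n\asymp R_n^2+\log^2n$. So the error term in (4.6) is negligible, and $\bar r_n$ dominates (4.5). ∎

The constant $\kappa_*$ depends on the unknown coefficients. A model-free choice of radius must work without this knowledge, and such choices have a simple characterization.

**Corollary 4.3.** *Fix $l$, $T$ and any sequence $R_n\uparrow\infty$. The expected regret is $o(N)$ for every model of Section 2.1 if and only if $R_n=o(\log n)$.*

*Proof.* Sufficiency follows from Theorem 4.2(b).

For necessity, suppose $R_N\ge\kappa\log N$ for some $\kappa>0$ and infinitely many $N$. Choose $B$ so large that $\kappa_*<\kappa$, and assume that the expected regret is $o(N)$. For each such $N$ we can pick $n\in[N,2N]$ so that $\mathbb Er_n\to0$. Along these $n$, we have $\phi_n\to\phi^*$ in probability. Now (4.3), with $\delta=1$ and target $(\kappa\log N-1)\mathbf e$, gives
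$$\log\mathbb Er_{n+1}\ge\big(T\|M\|(\kappa^2-\kappa_*^2)-o(1)\big)\log^2N .$$
This contradicts sublinear regret. ∎

**Remark 4.4.** The argument of HJZ requires $\sum_n\sup_{|\phi|\le R_n}\mathbb E[|\Delta_n|^2\mid\phi_n=\phi]<\infty$. At the gain $\phi=(\log n/(31T\|M\|))^{1/2}\mathbf e$, the computation in Lemma A.4 gives $\mathbb E[|\Delta_n|^2\mid\phi_n=\phi]\ge n^{-(43/48)^2-o(1)}$. Their condition therefore fails at radii of order $\sqrt{\log n}$, below both thresholds.

**Remark 4.5.** In the numerical example of HJZ, $l=m=1$ and all model parameters equal one. Then $\sigma_*=1$ and $\kappa_*=5/(24\sqrt2)\approx0.147$. The results give the following picture.

| $R_n$ | Iterates | Expected regret |
|---|---|---|
| $1+0.14\log n$ | converge | $c_*N^{3/4}+O(\sqrt N)$ |
| $1+0.15\log n$ | converge | $\exp\{\Theta(\log^2N)\}$ |
| $n^{0.31}$ | converge | $\exp\{\Theta(N^{0.62})\}$ |
| $n^{0.32}$ or $\infty$ | diverge with positive probability | not sublinear |

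## 5. Conclusions

The algorithm of HJZ needs its projection, but tolerates much larger radii than were known. Convergence and pathwise regret survive polynomial growth of the radius. Expected regret breaks down at $\kappa_*\log n$, where the cost of one jump to the boundary overtakes its lognormal probability. Errors of fixed size become rarer than every power of $n$, so this breakdown can be invisible in simulation.

Some questions remain. For $l\ge3$ we only place the critical exponent for convergence between $19/(24l+8)$ and $5/16$. We do not treat the boundary case $R_n\sim\kappa_*\log n$. Finally, the thresholds are those of this update rule and these schedules, and clipped or normalized gradients would need a separate analysis.

## Appendix A. Details of the Proofs

Throughout, $n$ is large and $L=\log n$. In Sections A.1, A.2 and A.4 we condition on $\mathcal G_n$, so the gain $\phi$ and the critic are deterministic. All estimates are uniform over admissible critics. We write $\mu=\mu(\phi)$, $\sigma=\sigma(\phi)$ and $\lambda=1+|\phi|$, so that $|\mu|+\sigma\le c\lambda$.

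Let $G_{j,k}=G_j\cdots G_{k-1}$, with $G_{k,k}=1$. Let $\mathcal U$ be the $\sigma$-field generated by the $U_k$. Given $\mathcal U$, the state $x_k$ is an affine function of $\zeta_0,\dots,\zeta_{k-1}$. It is Gaussian with mean and variance
$$y_k=x_0G_{0,k},\qquad d_k^2=\varepsilon^2\sum_{j<k}|V_j|^2G_{j+1,k}^2. \tag{A.1}$$
By (3.4), $Z$ is then a polynomial of degree at most four in the $\zeta_k$.

### A.1 Moment Estimates and Mean Increment

For $U=U(h)$, equation (3.2) and Itô's formula give
$$\mathbb EU=\bar Bh+O(h^2),\qquad \mathbb EUU^\top=h\sum_j\bar D_j\bar D_j^\top+O(h^2). \tag{A.2}$$
They also give $\frac d{dt}\|U(t)\|_p^2\le cp(1+\|U(t)\|_p^2)$ for $p\ge2$. By Grönwall's inequality and the Itô isometry,
$$\|U\|_p\le c\sqrt{ph}\quad(2\le p\le1/h),\qquad \Big\|U-\sum_j\bar D_jW^{(j)}(h)\Big\|_2=O(h). \tag{A.3}$$
Since $G-1=(1,\phi)^\top U$, we obtain from (A.2)
$$\begin{gathered}\mathbb E(G-1)=\mu h+O(\lambda h^2),\qquad \mathbb E(G-1)^2=\sigma^2h+O(\lambda^2h^2),\\ \mathbb E[GV]=hM(\phi-\phi^*)+O(\lambda h^2).\end{gathered} \tag{A.4}$$

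**Lemma A.1.** *Let $|\phi|\le L$ and $2\le p\le L^2$. There is a scalar $\ell\ge c$ such that*
$$\mathbb E\Delta=-a\ell\,\big(M(\phi-\phi^*)+O(\lambda h)\big),$$
*and $\ell$ is bounded for $\phi$ in bounded sets. Moreover, with $c$ independent of $p$,*
$$\|Z\|_p\le cp^6\exp\{c\lambda+\tfrac32(3p-1)\sigma^2T\}.$$

*Proof.* Put $\bar p=3p$. The second-order Taylor remainder of $|1+t|^{\bar p}$ at zero is at most $\bar p^3|t|^3(1+|t|)^{\bar p}$. Take $t=G-1$ and use (A.3), (A.4) and the Cauchy–Schwarz inequality to get
$$\mathbb E|G|^{\bar p}=1+h\big[\bar p\mu+\tfrac12\bar p(\bar p-1)\sigma^2\big]+O(L^ch^{3/2}).$$
Thus $\|G_{j,k}\|_{\bar p}\le\mathcal M:=2\exp\{T|\mu|+\frac12(\bar p-1)\sigma^2T\}$. Minkowski's inequality and independence in (A.1) give $\|d_k\|_{\bar p}\le c\sqrt p\,\mathcal M$. Hence $\|x_k\|_{\bar p}\le cp\mathcal M$.

In (3.4), $x_k$ is independent of $(U_k,\zeta_k)$, and only the third term is even in $\zeta_k$. So the conditional mean of $\xi_k$ given the earlier steps is $-\varepsilon w_kx_k^2\,\mathbb E[GV]$. By (A.4), this proves the formula for $\mathbb E\Delta$ with $\ell=h\sum_kw_k\mathbb Ex_k^2$.

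The upper bound on $\ell$ follows from the bound on $\|x_k\|_6$. The lower bound follows from $\mathbb Ex_k^2\ge x_0^2(\mathbb EG^2)^k$ and $\mathbb EG^2=1+h\nu(\phi)+O(\lambda^2h^2)\ge1-ch$.

Finally, (3.4) and (A.3) give $\|\xi_k\|_p\le cp^{3/2}\lambda\sqrt h\,(p\mathcal M)^3$. The sum of the conditional means has $L^p$ norm at most $c\lambda(p\mathcal M)^2$. For the centered terms $\bar\xi_k$, the inequality of Burkholder (1988) and Minkowski's inequality give $\|\sum_k\bar\xi_k\|_p\le p(\sum_k\|\bar\xi_k\|_p^2)^{1/2}$. Hence $\|Z\|_p\le cp^6\lambda\mathcal M^3$. ∎

### A.2 Jumps to a Prescribed Target

**Lemma A.2.** *Fix $\delta>0$ and $\omega<5/16$. Suppose $\sigma(\phi)\ge\sigma_*/2$ and $1+|\phi|+|\psi|\le R\le n^\omega$. Put*
$$\chi=\tfrac5{24}L+\tfrac13\log R,\qquad v=\min\{\sigma^2T,\,2\chi\}.$$
*Then, uniformly in $\phi$, $\psi$ and $R$,*
$$\mathbb P(|\phi+\Delta-\psi|\le\delta)\ge R^{-l}\exp\Big\{-(1+o(1))\frac{(\chi+v/2)^2}{2v}\Big\}.$$

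*Proof.* We tilt the Brownian noise so that the state climbs to about $e^\chi$. We then show that, given $\mathcal U$, the increment $\Delta$ is nearly an isotropic Gaussian at a scale slightly above $R$.

It suffices to argue along an arbitrary sequence of data satisfying the hypotheses. We have $\sigma\asymp\lambda$, $c\le v\le cL$ and $\sigma^2h\le n^{-c}$. Fix a small $\eta>0$ and set
$$X=e^\chi n^\eta,\qquad K'=\Big\lfloor\frac v{\sigma^2h}\Big\rfloor\le K,\qquad \theta=\frac{\log X}v+\frac12-\frac\mu{\sigma^2}.$$
Note that $|\mu|/\sigma^2\le c/\sigma$, while $\log X/v+\frac12\ge cL/\sigma^2+\frac12\ge c\sqrt L/\sigma$. Therefore
$$\theta=(1+o(1))\big(\log X/v+\tfrac12\big),\qquad 0<\theta\le cL. \tag{A.5}$$

*Step 1: change of measure.* By (A.3) with $p=L^3$, we have $\mathbb P(|U|>L^2\sqrt h)\le e^{-L^3}$. Let $\bar{\mathbb P}$ be $\mathbb P$ conditioned on $|U_k|\le L^2\sqrt h$ for all $k$. Then $\mathbb P\ge\frac12\bar{\mathbb P}$. Under $\bar{\mathbb P}$ the $U_k$ are still i.i.d., (A.4) still holds, and
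$$|G-1|\le\lambda L^2\sqrt h\le n^{-c}.$$
Taylor expansion gives, for $0\le\vartheta\le L^2$,
$$\log\bar{\mathbb E}G^\vartheta=h\big[\vartheta\mu+\tfrac12\vartheta(\vartheta-1)\sigma^2\big]+O(n^{-c}\sigma^2h). \tag{A.6}$$

Define $\tilde{\mathbb P}$ by $d\tilde{\mathbb P}/d\bar{\mathbb P}=G_{0,K'}^\theta/(\bar{\mathbb E}G^\theta)^{K'}$. The $U_k$ remain independent, and only those with $k<K'$ change their law. For these $k$, expanding $G^\theta\log G$ and $G^\theta(G-1)^2$ in the same way gives
$$\tilde{\mathbb E}\log G_k=\sigma^2h\Big(\frac{\log X}v+O(n^{-c})\Big),\qquad \tilde{\mathbb E}(G_k-1)^2=\sigma^2h\,(1+O(n^{-c})). \tag{A.7}$$
In particular, $\log G_{0,K'}$ has variance at most $2v\le cL$. By Kolmogorov's maximal inequality, with $\tilde{\mathbb P}$-probability tending to one,
$$\max_{k\le K'}\Big|\log G_{0,k}-\frac k{K'}\log X\Big|\le L^{2/3}. \tag{A.8}$$
On this event, (A.6) and the definition of $\theta$ give
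$$\frac{d\bar{\mathbb P}}{d\tilde{\mathbb P}}\ge\exp\{-\tfrac12v\theta^2-\theta L^{2/3}-o(1)\}=\exp\{-(1+o(1))\tfrac12v\theta^2\}, \tag{A.9}$$
where the last equality uses $v\theta\ge cL$.

*Step 2: size of the path.* Write $Y\prec Y'$ if $\tilde{\mathbb P}(Y\le n^{\eta'}Y')\to1$ for every $\eta'>0$. For quantities indexed by $k$, the inequality is required for all $k$ simultaneously. Let $G_j^*=\max_{j\le k\le K}G_{j,k}$. We claim that
$$G_{K'}^*\prec1,\qquad \sigma^2h\sum_{k\ge K'}G_{K',k}^6\prec1,\qquad \sum_{j\ge K'}G_j^*\prec K. \tag{A.10}$$

This is trivial if $K'=K$. Otherwise $\sigma^2T>2\chi$, so $\mu/\sigma^2=o(1)$. For each fixed $\vartheta\in(0,1)$, (A.6) then gives $\bar{\mathbb E}G^\vartheta\le1-c_\vartheta\sigma^2h$. Thus for $j\ge K'$ the process $(G_{j,k}^\vartheta)_{k\ge j}$ is a supermartingale, and
$$\tilde{\mathbb P}(G_j^*>t)\le t^{-\vartheta},\qquad \sigma^2h\sum_{k\ge K'}\tilde{\mathbb E}G_{K',k}^\vartheta=O(1).$$
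The first two claims follow. Using the tail bound with a larger exponent, we get $\tilde{\mathbb E}(G_j^*)^\vartheta=O(1)$. By subadditivity, $\tilde{\mathbb E}(\sum_{j\ge K'}G_j^*)^\vartheta=O(K)$. Letting $\vartheta\uparrow1$ proves the third claim.

Put $z_k=|y_k|+\sigma^{-1/3}X$. By (A.8) and (A.10),
$$z_k\prec X,\qquad \sigma^2h\sum_kz_k^6\prec X^6. \tag{A.11}$$

Next we bound $d_k$ from (A.1). For $j<K'$, (A.8) gives $G_{j+1,k}\le e^{L^{2/3}}G_{0,k}$, and $\sum_j|V_j|^2\le L^4T$. For $j\ge K'$, we bound the Euclidean norm by the sum and use (A.10). Hence $d_k\prec\varepsilon|y_k|+\varepsilon K\sqrt h$. Now $\varepsilon K\sqrt h\asymp n^{3/16}=n^{-1/48}n^{5/24}$, and $\sigma^{-1/3}X\ge cn^{5/24}$. So
$$d_k\prec n^{-1/48}z_k. \tag{A.12}$$

*Step 3: the linear part dominates.* Write
$$Z=\sum_ks_ky_k^3\zeta_k+\mathcal R,\qquad S^2=\sum_ks_k^2y_k^6.$$
Since $s_k^2\prec\sigma^2h$, (A.11) gives $S\prec X^3$.

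For the reverse bound, consider the indices $K'(1-1/L)\le k<K'$. There $|y_k|\ge cXe^{-L^{2/3}}$ by (A.8), and $s_k^2\ge c(G_k-1)^2-O(h^2)$. By (A.7), the sum of $(G_k-1)^2$ over these indices has mean $(1+o(1))v/L$. Its terms are independent and at most $n^{-c}$. By Chebyshev's inequality it exceeds $v/(2L)$ with probability tending to one. Hence $X^3\prec S$.

We now bound $\|\mathcal R\|_{\mathcal U}:=\mathbb E[|\mathcal R|^2\mid\mathcal U]^{1/2}$. The first two terms in (3.4) contribute $\sum_k\zeta_k[s_k(x_k^3-y_k^3)+hq_k'x_k]$, whose summands are orthogonal given $\mathcal U$. By (A.11) and (A.12), its squared norm is at most
$$c\sum_k\Big[s_k^2d_k^2(|y_k|+d_k)^4+h^2L^2(|y_k|+d_k)^2\Big]\prec n^{-1/24}X^6 .$$
By the triangle inequality, the last two terms in (3.4) contribute a norm of at most
$$c\,\varepsilon\sum_k|V_k|(1+|y_k|+d_k)^2\prec n^{3/16}X^2\le n^{-1/48}X^3 .$$
Consequently there is an event $\mathcal E\in\mathcal U$ with $\tilde{\mathbb P}(\mathcal E)\to1$ on which (A.9) holds and
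$$Rn^{2\eta}\le\rho S\le Rn^{4\eta},\qquad \|\mathcal R\|_{\mathcal U}\le n^{-1/100}S. \tag{A.13}$$
Here we used $\rho X^3\asymp Rn^{3\eta}$.

*Step 4: hitting the target.* Fix a realization of the $U_k$ in $\mathcal E$. The vector $\tau=S^{-1}\sum_ks_ky_k^3\zeta_k$ is standard Gaussian in $\mathbb R^l$. Let $\zeta^\perp$ be the orthogonal, hence independent, component of $(\zeta_k)_k$. Then $Z/S=\tau+P(\tau)$, where $P$ is a polynomial map of degree at most four whose coefficients depend on $\zeta^\perp$.

By (A.13) and Markov's inequality, with probability at least $1/2$ the Gaussian $L^2$ norm of $P$ is at most $\sqrt2\,n^{-1/100}$. All norms on this fixed finite-dimensional space of polynomials are equivalent. So in that case $P$ is bounded by $1/2$ and is $1/2$-Lipschitz on $\{|\tau|\le3\}$.

Put $b=(\psi-\phi)/(\rho S)$ and $r=\delta/(\rho S)$, so that $|b|\le1$ and $r\le1$. The map $\tau\mapsto b-P(\tau)$ is a contraction of $\{|\tau|\le2\}$ and has a fixed point $\tau_0$. If $|\tau-\tau_0|\le r/2$, then $|\tau+P(\tau)-b|\le r$, which means $|\phi+\Delta-\psi|\le\delta$. This has conditional probability at least $cr^l$. By (A.9) and (A.13),
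$$\mathbb P(|\phi+\Delta-\psi|\le\delta)\ge c\,(Rn^{4\eta})^{-l}\exp\{-(1+o(1))\tfrac12v\theta^2\}.$$

Finally, $\log X\le(1+5\eta)\chi$ and $L\le5\chi\le5(\chi+v/2)^2/(2v)$. Using (A.5) and letting $\eta\downarrow0$ completes the proof. ∎

### A.3 Staying near $\phi^*$ and Returning to It

**Lemma A.3.** *Let $0<\Lambda'<\Lambda$. For every sufficiently small $\delta>0$ and all large $n$, on $\{\phi_n\in\mathcal B_\delta\}$,*
$$\mathbb P(\phi_i\notin\mathcal B_{2\delta}\text{ for some }i\ge n\mid\mathcal G_n)\le e^{-\Lambda'L^2}.$$

*Proof.* Let $\tau$ be the first $i\ge n$ with $\phi_i\notin\mathcal B_{2\delta}$. Let $\bar\sigma=\max_{\mathcal B_{2\delta}}\sigma$ and $\eta\in(0,1/8)$. For $n\le i<\tau$, apply Markov's inequality and Lemma A.1 with $p=(5/8-\eta)\log i/(9\bar\sigma^2T)$. This gives
$$\mathbb P(|\Delta_i|>i^{-\eta}\mid\mathcal G_i)\le\exp\Big\{-(1+o(1))\frac{(5/8-\eta)^2}{18\bar\sigma^2T}\log^2i\Big\}. \tag{A.14}$$
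The fraction tends to $\Lambda$ as $\eta,\delta\to0$. So for small $\eta$ and $\delta$, these bounds sum over $i\ge n$ to at most $\frac12e^{-\Lambda'L^2}$.

Define
$$\Delta_i'=\Delta_i\mathbf 1_{\{|\Delta_i|\le i^{-\eta}\}},\qquad Y_i=\big(2(\phi_i-\phi^*)^\top M\Delta_i'+|\Delta_i'|_M^2\big)\mathbf 1_{\{i<\tau\}}.$$
By (A.14) and the Cauchy–Schwarz inequality, the truncation changes the conditional mean of $\Delta_i$ by $O(i^{-2})$. Lemma A.1 therefore gives
$$\mathbb E[Y_i\mid\mathcal G_i]\le ci^{-5/4},\qquad \mathbb E[Y_i^2\mid\mathcal G_i]\le ci^{-5/4},\qquad |Y_i|\le cn^{-\eta}.$$
Hence $\mathbb E[e^{n^\eta Y_i}\mid\mathcal G_i]\le\exp(cn^{2\eta}i^{-5/4})$. The product of these bounds over $i\ge n$ is $O(1)$. By the maximal inequality for nonnegative supermartingales, the partial sums of the $Y_i$ reach $3\delta^2$ with probability at most $ce^{-3\delta^2n^\eta}$.

If $\tau<\infty$ and no increment before $\tau$ is truncated, then (3.5) forces $\sum_{n\le i<\tau}Y_i\ge3\delta^2$. Adding the two probabilities proves the lemma. ∎

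**Lemma A.4.** *Under the assumption of Theorem 4.1(a), for every $\delta>0$ and all large $n$,*
$$\mathbb P(\phi_i\notin\mathcal B_\delta\text{ for all }n\le i\le2n)\le e^{-n^c}.$$

*Proof.* Choose $\omega$ with $\limsup_n\log R_n/\log n<\omega<\omega_l$. Put
$$\varrho=\max\Big\{\Big(\frac{43}{48}\Big)^2,\ \frac5{24}+\Big(l+\frac13\Big)\omega\Big\}\in\Big(\frac34,1\Big),\qquad \Phi(\phi)=\min\Big\{|\phi-\phi^*|_M^2,\ \frac L{31T}\Big\}.$$
We claim that for $n\le i\le2n$, on $\{\phi_i\notin\mathcal B_\delta\}$,
$$\mathbb E[\Phi(\phi_{i+1})\mid\mathcal G_i]\le\Phi(\phi_i)-n^{-\varrho-o(1)}. \tag{A.15}$$
We use that $\sigma(\phi)^2=|\phi-\phi^*|_M^2+O(1+|\phi|)$.

*Case 1: $\Phi(\phi_i)<L/(31T)$.* Then $|\phi_i|=O(\sqrt L)$ and $\sigma(\phi_i)^2T\le L/31+O(\sqrt L)$. By Lemma A.1,
$$\mathbb E[|\Delta_i|^2\mid\mathcal G_i]\le n^{-5/4+15/31+o(1)}=o(a_n),\qquad (\phi_i-\phi^*)^\top M\,\mathbb E[\Delta_i\mid\mathcal G_i]\le-ca_n .$$
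By (3.5), $\Phi$ decreases in mean by at least $cn^{-3/4}$.

*Case 2: $\Phi(\phi_i)=L/(31T)$.* Now $\Phi$ cannot increase, and it drops by at least one if $\phi_i+\Delta_i\in\mathcal B_\delta$. Also $\sigma(\phi_i)^2T\ge L/32$. We apply Lemma A.2 with $\psi=\phi^*$, $R=1+|\phi_i|+|\phi^*|$, and a Euclidean ball contained in $\mathcal B_\delta$.

If $v=2\chi$, the landing probability is at least
$$R^{-l}e^{-(1+o(1))\chi}=R^{-l-1/3}n^{-5/24-o(1)}\ge n^{-\varrho-o(1)}.$$
If $v<2\chi$, then $R=O(\sqrt L)$, $\chi=(5/24+o(1))L$ and $v\ge L/32$. The function $(\chi+v/2)^2/(2v)$ decreases in $v\in(0,2\chi]$. So it is at most
$$\Big(16\Big(\frac5{24}+\frac1{64}\Big)^2+o(1)\Big)L=\Big(\Big(\frac{43}{48}\Big)^2+o(1)\Big)L,$$
and the landing probability is again at least $n^{-\varrho-o(1)}$. This proves (A.15).

Fix $\varrho'\in(\varrho,1)$ and divide $[n,2n]$ into blocks of $\lceil n^{\varrho'}\rceil$ steps. Since $0\le\Phi\le cL$, optional stopping in (A.15) bounds the expected number of steps of a block before a visit to $\mathcal B_\delta$ by $n^{\varrho+o(1)}$. So, given the past, each block avoids $\mathcal B_\delta$ with probability at most $1/2$. There are at least $cn^{1-\varrho'}$ blocks, and the lemma follows. ∎

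### A.4 Large Gains

We use the following case of Carbery and Wright (2001, Theorem 8). If $F$ is a nonzero polynomial of degree at most four in any number of independent standard Gaussian variables, then $\mathbb P(|F|\le t\|F\|_2)\le ct^{1/4}$ for all $t>0$, with an absolute constant $c$.

**Lemma A.5.** *There is a constant $c_0$ such that, for all large $n$ and all $|\phi|\ge c_0n^{5/16}$,*
$$\mathbb P(|\phi+\Delta|\le n)\le n^{-2}.$$
*Moreover, for all large $n$ and every $\phi$, the law of $\Delta$ has unbounded support.*

*Proof.* A superscript $(1)$ denotes the first coordinate. Let $\mathrm{He}(t)=t^3-3t$. We claim that for $i<j<K$,
$$\mathbb E\big[Z^{(1)}\zeta_i^{(1)}\mathrm{He}(\zeta_j^{(1)})\mid\mathcal U\big]=-3\varepsilon^3w_j\,(V_j^{(1)})^2\,V_i^{(1)}G_{i+1,j}.$$
The terms $k<j$ of (3.4) do not involve $\zeta_j$ and contribute zero. For $k>j$, integrating out $\zeta_k$ leaves a multiple of $x_k^2$. This has degree at most two in $\zeta_j$ and also contributes zero. For $k=j$ only the cubic term survives, and we use
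$$\mathbb E[\zeta_j^{(1)}(V_j^\top\zeta_j)^2\mathrm{He}(\zeta_j^{(1)})\mid\mathcal U]=6(V_j^{(1)})^2,\qquad \mathbb E[x_j\zeta_i^{(1)}\mid\mathcal U]=\varepsilon V_i^{(1)}G_{i+1,j}.$$
This proves the claim. For $F=\phi^{(1)}+\Delta^{(1)}$, the Cauchy–Schwarz inequality now gives
$$\operatorname{Var}(F\mid\mathcal U)^{1/2}\ge c\rho\varepsilon^3(V_j^{(1)})^2\,|V_i^{(1)}G_{i+1,j}|. \tag{A.16}$$
Taking $j=i+1$ shows that $F$ is, with positive probability, a nonconstant polynomial in the $\zeta_k$. This proves the second assertion.

Call step $k$ *good* if $|G_k|\ge e$ and $|V_k^{(1)}|\ge h$. By (A.3), $\Gamma_k\to1$ in $L^2$, and $V_k/\sqrt h$ differs from an $\mathcal N(0,M)$ vector by $o(1)$ in $L^2$. If $|\phi|\ge c_0n^{5/16}$, then $|\phi|\sqrt h\ge c_0\sqrt T/2$. So for $c_0$ and $n$ large, each step is good with probability at least $e^{-1/40}$, uniformly in such $\phi$.

A block of $\lceil15L\rceil$ steps is then entirely good with probability at least $cn^{-3/8}$. There are at least $cn^{5/8}/L$ disjoint blocks, and they are independent. So one of them is entirely good, except with probability at most $\exp(-n^{1/5})$.

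Let $i$ and $j$ be the first and last steps of such a block. By (A.16),
$$\mathbb E[F^2\mid\mathcal U]^{1/2}\ge c\rho\varepsilon^3h^3n^{15}\ge cn^{15-23/8}\ge n^{12}.$$
The Carbery–Wright inequality, applied given $\mathcal U$, yields
$$\mathbb P(|\phi+\Delta|\le n)\le\mathbb P(|F|\le n)\le cn^{-11/4}+\exp(-n^{1/5})\le n^{-2}.\qquad∎$$
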